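# Classical-Quantum Arbitrarily Varying Wiretap Channel with an Informed Transmitter: When Common Randomness Cannot Be Eliminated

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider classical-quantum arbitrarily varying wiretap channels with finite input alphabet whose transmitter knows the state sequence in advance. Common randomness can be eliminated without loss of secrecy capacity, for all channels whose legitimate outputs lie in a given set of density operators, if and only if that set is relatively compact. For a deterministic legitimate channel with countable output alphabet and any quantum wiretapper, we give single-letter formulas for the capacities with and without common randomness. They show that Ahlswede's dichotomy fails when states and outputs are countably infinite. For fixed code parameters, the number of codes that a random code needs is at most linear in the Holevo radius of the legitimate outputs, and this order is attained. For a family of finite non-symmetrizable channels with $T$ states and secrecy capacity $1$, codes without common randomness begin to work at length $(\frac12+o(1))\log\log T$.

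## 1 Introduction

In an arbitrarily varying channel, a model due to Blackwell, Breiman and Thomasian [7], a jammer selects a channel state for each letter. The basic defence is common randomness hidden from the jammer. Ahlswede [2] showed how to eliminate it and obtained his dichotomy: for finite alphabets, the average-error capacity without common randomness is either zero or equal to the capacity with it. In [3] he showed that the two capacities always agree if the transmitter knows the state sequence in advance. Budkuley and Jaggi [12] proved the dichotomy for noisy state information, and Csiszár [13] treated general alphabets without state information. Bjelaković, Boche and Sommerfeld [6] carried the elimination over to channels that also have an eavesdropper in the sense of Wyner [24].

For quantum outputs the dichotomy is due to Ahlswede and Blinovsky [4]. Blinovsky and Cai [8] added a wiretapper and gave lower bounds on the secrecy capacity, with and without channel state information (CSI) at the transmitter. They draw $n^2$ codes from a random code and name one of them in a short prefix. Boche, Cai, Deppe and Nötzel [9] later proved that, without CSI, non-symmetrizability makes common randomness unnecessary under strong secrecy. These results assume finitely many states and finite dimension. For classical channels with finite alphabets, an infinite state set can be replaced by a net, as recalled in [11].

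We ask how far the elimination step of [8] can be pushed when the transmitter has CSI. Neither non-symmetrizability nor any restriction on the wiretapper is needed. What is needed is compactness of the legitimate outputs, which follows for instance from a bound on the photon number of a single mode. Every set of outputs that is not relatively compact supports a channel whose capacity is positive with common randomness and zero with any finite amount of it. For non-symmetrizable channels, the two secrecy capacities can take any values $0\le\alpha\le\beta$. In the finite model of [8], the same obstruction gives sharp lower bounds on the number of codes and on the block length. None of this contradicts the rates stated in [8]. It limits how far they can be raised and extended.

The closest result for this model is [3]. Doubly logarithmic costs of removing shared randomness are familiar from communication complexity [22] and from compression with uncertain priors [19]. Boche, Cai, Chen and Geitz [10] found a doubly exponential threshold in a different question, the equality of strong and semantic secrecy capacities of general arbitrarily varying wiretap channels. Our converses use Ramsey-theoretic arguments from [16, 17]. Other borrowed tools are credited where they appear.

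## 2 Definitions

Logarithms are binary, $h_2$ is the binary entropy, and $[J]=\{1,\dots,J\}$. Let $\mathcal X$ be an alphabet of $a<\infty$ letters, and let $\Theta$ be any nonempty set of states. A *channel* is a family
$$\mathcal W=\{(\rho_{x,t},\sigma_{x,t}):x\in\mathcal X,\ t\in\Theta\}$$
of density operators on separable Hilbert spaces. The receiver obtains $\rho_{x^n,t^n}=\bigotimes_i\rho_{x_i,t_i}$. The wiretapper obtains a system $E^n$ in the state $\bigotimes_i\sigma_{x_i,t_i}$.

An $(n,J)$ *code with CSI* consists of one POVM $(D_j)_{j\in[J]}$ and, for each $t^n$, a stochastic encoder $Q_{t^n}(x^n|j)$. Local randomness is thus allowed, as in the proof in [8]. For a uniform message $W$, the error and the leakage at $t^n$ are
$$P_e=1-\frac1J\sum_{j,x^n}Q_{t^n}(x^n|j)\operatorname{tr}D_j\rho_{x^n,t^n},\qquad L=I(W;E^n).$$

A *random code* is a family of such codes indexed by the points $\gamma$ of a probability space $\Gamma$. The encoder entries and the numbers $\operatorname{tr}D_j^\gamma\rho$ must be measurable in $\gamma$. Its *size* is $|\Gamma|$, and its $P_e$ and $L$ are the averages over $\gamma$. Thus the wiretapper knows $\gamma$ and the jammer does not.

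A rate $R\geq0$ is *weakly achievable* if, for every $\epsilon>0$ and all large $n$, some code with $\log J\ge n(R-\epsilon)$ has $P_e\le\epsilon$ and $L\le\epsilon n$ for all $t^n$. It is *strongly achievable* if the same holds with $L\le\epsilon$. We write $C_{CSI}$ for the supremum of achievable rates, and $C^{ran}_{CSI}$ when random codes are allowed.

Demanding secrecy for every $\gamma$, as in [8], gives the same $C^{ran}_{CSI}$. The informed transmitter can send a fixed word whenever the leakage would be too large, and by Markov's inequality this is rare.

Let $\sim$ be an equivalence relation on $\mathcal X$. A set $\Theta'\subset\Theta$ *collapses* $\sim$ if, for any finitely many bounded operators $A_l$ and any $\eta>0$, some $t\in\Theta'$ satisfies
$$|\operatorname{tr}A_l(\rho_{x,t}-\rho_{x',t})|<\eta\qquad\text{for all } l \text{ and all } x\sim x'.$$
The channel is *degenerate* if $\Theta$ collapses the relation with a single class. Otherwise there are operators $0\le A_1,\dots,A_m\le \mathbb 1$ and $\kappa>0$ with
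$$\max_{l,x,x'}\operatorname{tr}A_l(\rho_{x,t}-\rho_{x',t})\ge\kappa\qquad\text{for all }t.\tag{1}$$

The *Holevo radius* of the legitimate outputs is
$$\chi^*=\inf_\omega\sup_{x,t}D(\rho_{x,t}\|\omega).$$
It is at most $\log d$ in dimension $d$, and at most $\log(aT)$ if there are $T$ states.

For a finite classical variable $Y$ put $H(Y|E)=H(Y)-I(Y;E)$. Besides the inequalities of Hoeffding and McDiarmid, we use three facts.

**(F1)** [23]. If $Y$ takes $q$ values and $\frac12\|\omega_{YE}-\omega'_{YE}\|_1\le\delta\le1$, then
$$|H(Y|E)_\omega-H(Y|E)_{\omega'}|\le2\delta\log q+(1+\delta)h_2\!\left(\tfrac{\delta}{1+\delta}\right).$$
The dimension of $E$ does not appear. Hence the usual entropy inequalities pass to separable $E$ by finite-rank approximation.

**(F2)** [14, 15]. Let $E$ have finite dimension, and let $h$ be a random function into $\mathcal M$ whose values are uniform and pairwise independent. For $1<\alpha\le2$,
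$$\tfrac12\,\mathbb E_h\Big\|\omega_{h(Y)E}-\tfrac{\mathbb 1}{|\mathcal M|}\otimes\omega_E\Big\|_1\le2^{\frac{\alpha-1}{\alpha}(\log|\mathcal M|-H_\alpha(Y|E))}.$$
Here $H_\alpha(Y|E)=-\widetilde D_\alpha(\omega_{YE}\|\mathbb 1\otimes\omega_E)$ is the sandwiched Rényi entropy, which is additive on products. There is a constant $c_q$ such that $H_\alpha(Y|E)\ge H(Y|E)-c_q(\alpha-1)$ whenever $Y$ takes at most $q$ values and $1<\alpha<1+1/c_q$.

**(F3)** [20]. Let $\psi:\mathbb R^m\to\mathbb R$ be $1$-Lipschitz for the Euclidean norm, and let $p_k(s)\in\mathbb R^m$, where $s$ ranges over a countable set. With independent uniform signs $\xi_k,\xi_{k,l}$,
$$\mathbb E\sup_s\sum_k\xi_k\,\psi(p_k(s))\le\sqrt2\;\mathbb E\sup_s\sum_{k,l}\xi_{k,l}\,p_k(s)_l .$$

Finally, for $N\ge2$ let $\mathcal V_N$ be the following channel. The input is $(u,v)\in\{0,1\}^2$, and a state is an injective map $t:\{0,1\}\to[N]$. The receiver obtains $(u,t(v))$ and the wiretapper obtains $u$. There are $T=N(N-1)$ states, and $\chi^*=\log(2N)$. Since $u$ arrives intact, $\mathcal V_N$ is not symmetrizable in the sense of [4].

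## 3 Main Result

**Theorem 3.1.** *The following statements hold for both weak and strong secrecy.*

**(a)** *On a degenerate channel, every random code of finite size has $\sup_{t^n}P_e\ge1-1/J$, so $C_{CSI}=0$. On every other channel, if secrecy is not required, codes with CSI achieve a positive rate without common randomness.*

**(b)** *Let $\mathcal S$ be a set of density operators. If $\mathcal S$ is relatively compact in trace norm, then every channel with all $\rho_{x,t}\in\mathcal S$ satisfies*
$$C_{CSI}=C^{ran}_{CSI}.\tag{2}$$
*Otherwise there is a channel with binary input, countably many states, all $\rho_{x,t}\in\mathcal S$ and constant $\sigma_{x,t}$, for which $0=C_{CSI}<C^{ran}_{CSI}$.*

**(c)** *Let $\rho_{x,t}=|f_t(x)\rangle\langle f_t(x)|$, where $f_t$ maps $\mathcal X$ into a countable orthonormal basis $\mathcal Y$. Let the $\sigma_{x,t}$ be arbitrary. Put*
$$F(\pi,t)=\max_PH\big(\pi(f_t(X))\,\big|\,E\big),$$
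*where $X\sim P$ and $E$ is in the state $\sigma_{X,t}$. With $\pi$ ranging over the maps from $\mathcal Y$ to finite sets,*
$$C_{CSI}=\sup_\pi\inf_tF(\pi,t),\qquad C^{ran}_{CSI}=\inf_t\sup_\pi F(\pi,t).\tag{3}$$
*For all real $0\le\alpha\le\beta$, some non-symmetrizable channel of this kind with countably many states has $C_{CSI}=\alpha$ and $C^{ran}_{CSI}=\beta$.*

**(d)** *For all $a,n,J$ and $\eta>0$ there is a constant $c=c(a,n,J,\eta)$ with the following property. Suppose that a channel with $a$ inputs and $\chi^*<\infty$ has a random $(n,J)$ code with $P_e+L\le\epsilon$ for all $t^n$. Then it has one of size at most $c(1+\chi^*)$ with $P_e+L\le\epsilon+\eta$ for all $t^n$.*

**(e)** *If $K4^n\log J<\log(N/n)$, then every random $(n,J)$ code of size $K$ for $\mathcal V_N$ has a state sequence at which*
$$L\ge(1-2P_e)\log J-1.\tag{4}$$
*Conversely, for $0<R<1$ and $\epsilon,\eta>0$ there is an $n_0$, independent of $N$, such that for every $n\ge n_0$ the channel $\mathcal V_N$ has a random code of rate at least $R$ with $P_e+L\le\epsilon$ for all $t^n$. If also $n\ge(\frac12+\eta)\log\log N$, the code can have size $1$.*

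For fixed $n$ and $J\ge4$, inequality (4) forces a code with $P_e+L<1/8$ to have size $\Omega(\log N)$. So the dependence on $\chi^*$ in (d) is optimal. With $K=1$, part (e) locates the threshold length at $(\frac12+o(1))\log\log T$.

*Proof.* **We begin with (a).** It rests on two lemmas, which adapt the product theorem and the spherical colouring of Euclidean Ramsey theory.

**Lemma 3.2** (cf. [17]). *If $\Theta'$ collapses $\sim$, then for the $n$-fold channel $(\Theta')^n$ collapses the letterwise relation on $\mathcal X^n$.*

*Proof.* We use induction on $n$. Let $A_1,\dots,A_m$ be contractions on $n$ letters, and let $\eta>0$.

Say that $s\in(\Theta')^{n-1}$ *serves* a tuple of $ma$ contractions on $n-1$ letters if the collapsing inequalities hold for them at $s$. The tuples served by a given $s$ form a weak\* open set. By induction, these sets cover the weak\* compact set of all tuples. Hence there is a finite $\Theta_0\subset(\Theta')^{n-1}$ such that every tuple is served by one of its members.

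Choose $t_n\in\Theta'$ so that the collapsing inequalities hold for the finitely many one-letter operators
$$\operatorname{tr}_{1\dots n-1}\big[A_l(\rho_{x^{n-1},s}\otimes\mathbb 1)\big],\qquad l\le m,\quad x^{n-1}\in\mathcal X^{n-1},\quad s\in\Theta_0 .$$
Then choose $s\in\Theta_0$ serving the $ma$ contractions $\operatorname{tr}_n[A_l(\mathbb 1\otimes\rho_{x,t_n})]$, and put $t^n=(s,t_n)$.

Replacing the last letter by an equivalent one changes $\operatorname{tr}A_l\rho_{x^n,t^n}$ by less than $\eta$. So does replacing the first $n-1$ letters by equivalent ones. The total change is less than $2\eta$. ∎

**Lemma 3.3.** *Under (1), one bit can be sent in $s$ letters, with CSI and without common randomness, with error at most $2m\exp(-s\kappa^4/(512m^8))$ for each bit value and each $t^s$.*

*Proof.* At letter $i$ the receiver picks $l\in[m]$ uniformly and measures $\{A_l,\mathbb 1-A_l\}$. He records $Z_i=me_l\in\mathbb R^m$ on the first outcome and $Z_i=0$ on the second. Then $\mathbb EZ_i=(\operatorname{tr}A_l\rho_{x_i,t_i})_l$. Let $\bar Z$ be the average of the $Z_i$.

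One index $l$ witnesses (1) for at least $s/m$ of the states $t_i$. So the transmitter has two words whose values $z_0,z_1$ of $\mathbb E\bar Z$ satisfy $\|z_0-z_1\|_2\ge\kappa/m$. Suppose she takes each letter independently from the second word with probability $\lambda$, and otherwise from the first. Then the $Z_i$ remain independent, and $\mathbb E\bar Z=z_\lambda=(1-\lambda)z_0+\lambda z_1$.

Put $w=\kappa^2/(8m^2)$. We have
$$\tfrac12\big(\|z_0\|_2^2+\|z_1\|_2^2\big)-\|z_{1/2}\|_2^2=\tfrac14\|z_0-z_1\|_2^2\ge2w .$$
Hence the values of $\|z_\lambda\|_2^2/w$ fill a closed interval of length at least $2$. The transmitter makes this number an integer whose parity is her bit. The receiver rounds $\|\bar Z\|_2^2/w$ to the nearest integer and outputs its parity.

Both $\bar Z$ and $z_\lambda$ have $\ell_1$ norm at most $m$. An error therefore requires $\|\bar Z-z_\lambda\|_\infty\ge w/(4m)$. Hoeffding's inequality in each coordinate gives the bound. ∎

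Suppose the channel is degenerate. Apply Lemma 3.2 to the finitely many operators $D_j^\gamma$, and fix a word $x_0^n$. For some $t^n$,
$$\operatorname{tr}D_j^\gamma\rho_{x^n,t^n}\le\operatorname{tr}D_j^\gamma\rho_{x_0^n,t^n}+\eta\qquad\text{for all }j,\gamma,x^n .$$
The success probability at this $t^n$ is at most $1/J+\eta$, and $\eta$ is arbitrary.

If the channel is not degenerate, choose $s$ in Lemma 3.3 so that the error is at most $1/10$. Errors in disjoint blocks are independent given the bits. An outer binary code of positive rate and relative distance $1/3$ then has vanishing error. This proves (a).

**Next we prove (b).** We first show that finite common randomness, however large, never increases the capacity.

**Lemma 3.4** (cf. [25]). *Let $(Y_i,E_i)$, $i\le r$, be independent classical-quantum systems, each $Y_i$ taking at most $q$ values. Let $h$ be a random function of $y^r$ as in (F2), and suppose that for some $\delta>0$*
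$$\log|\mathcal M|\le\sum_iH(Y_i|E_i)-r\delta .$$
*Consider two experiments.*

- *Direct: $Y^r$ is independent of $h$, and $M=h(Y^r)$.*
- *Reversed: $M$ is uniform and independent of $h$, and $Y^r$ is drawn conditionally on $h(Y^r)=M$, or unconditionally if that event is impossible.*

*In both, $E^r$ is generated from $Y^r$ in the same way. There are $c>0$ and $r_0$, depending only on $q$ and $\delta$, such that for $r\ge r_0$ the two laws of $(h,M,Y^r)$ have total variation distance at most $2^{-cr}$, and $I(M;E^r|h)\le2^{-cr}$ in the reversed experiment.*

*Proof.* Take an admissible $\alpha$ in (F2) with $c_q(\alpha-1)\le\delta/2$. In the direct experiment, the state of $(M,h,E^r)$ is within trace distance $\Delta=2^{-r\delta(\alpha-1)/(2\alpha)}$ of an ideal state, in which $M$ is uniform and independent of the rest. For infinite-dimensional $E_i$, the same follows by approximation and (F1).

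The experiments have the same conditional law given $(h,M)$, and their laws of $(h,M)$ are $\Delta$-close. So the experiments are $\Delta$-close, and the reversed state is $2\Delta$-close to the ideal one. Apply (F1), using $\log|\mathcal M|\le r\log q$. ∎

**Lemma 3.5.** *A rate $R>0$ that is weakly achievable by random codes of finite size is strongly achievable without common randomness.*

*Proof.* Fix a small $\epsilon<1/3$, a large $k$, and a random $(k,J)$ code of finite size with $\log J\ge k(R-\epsilon)$, $P_e\le\epsilon$ and $L\le\epsilon k$. Implied constants below may depend on this code, but not on the state sequence.

*A public prefix.* The operators $D_j^\gamma$ satisfy (1) for the $k$-fold channel with $\kappa=1/6$. Otherwise some $t^k$ would give success probability below $1/J+1/6\le2/3$. By Lemma 3.3, $O(r)$ bits can be sent in $O(r\log r)$ letters with total error $o(1)$.

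*One frame.* A frame consists of $r$ blocks of length $k$. Knowing the states in the frame, the transmitter selects a $\gamma$ for which $P_e+L/k$, averaged over its blocks, is at most $2\epsilon$. Assume for now that the receiver knows $\gamma$.

Send a uniform word $U\in[J]^r$, using code $\gamma$ independently in each block, and let $\hat U$ be the decoded word. By Hoeffding's inequality, $U$ lies in the Hamming ball of radius $3\epsilon r$ around $\hat U$, except with probability $e^{-2\epsilon^2r}$. This ball contains at most $2^rJ^{3\epsilon r}$ words. If $E_i$ is the wiretapper's part of block $i$, then
$$\sum_iH(U_i|E_i)\ge r(\log J-2\epsilon k).$$

Let $h=(h',h'')$ be a pairwise independent hash whose two parts have
$$b'=\big\lfloor r\big((1-3\epsilon)\log J-2\epsilon k-4\big)\big\rfloor,\qquad b''=\big\lceil r(3\epsilon\log J+2)\big\rceil$$
bits. Truncated affine maps over a field of characteristic two provide such an $h$, described by $O(r)$ bits.

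Given $h''(U)$, the receiver looks in the ball for the unique word with that value of $h''$. A wrong word has that value with probability at most $2^{-r}$. Also, Lemma 3.4 applies with $q=J$ and $\delta=1$.

Now pass to the reversed experiment, and write $M=(W,S)$ for the two parts of $M$. Regard $W$ as the message and $(h,S)$ as a shared seed. The receiver recovers $U$ using $S$ and outputs $h'(U)$. By Lemma 3.4, the error and the leakage $I(W;E^r|h,S)\le I(M;E^r|h)$ are exponentially small in $r$, uniformly in the states.

*Reusing the seed* (cf. [5]). Send $r$ frames with independent messages and one common seed. Averaged over the seed, the sum of their errors and leakages is $o(1)$. The transmitter selects a seed that is at least this good for her state sequence.

She announces the seed and the $r$ indices $\gamma$ in the prefix. The prefix does not depend on the messages, so it adds no leakage. The leakages of the frames add, because their states form a product.

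The length is $r^2k+O(r\log r)$, and other lengths are reached by padding. The limiting rate is at least $(1-3\epsilon)(R-\epsilon)-2\epsilon-4/k$, which can be made arbitrarily close to $R$. ∎

Let $\mathcal S$ be relatively compact, and take any random $(n,J)$ code. The outputs $\rho_{x^n,t^n}$ have a finite $\eta$-net $\mathcal N$ in trace norm. Split $\Gamma$ into finitely many classes according to the integers $\lfloor\eta^{-1}\operatorname{tr}D_j^\gamma\nu\rfloor$, for $j\in[J]$ and $\nu\in\mathcal N$. Two decoders in one class give outcome probabilities within $3\eta$ of each other on every output.

In each class of positive probability, use one of its decoders and the average of its encoders. The error grows by at most $3\eta$. The leakage does not grow, since it is convex in the encoder. By Lemma 3.5, every rate weakly achievable with common randomness is strongly achievable without it. This gives (2).

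For the other half of (b) we need a random code.

**Lemma 3.6.** *Let $\mathcal X=\{0,1\}$ and let $\sigma_{x,t}$ be constant. Suppose that a random Hermitian contraction $A$ satisfies $\mathbb E|\operatorname{tr}A(\rho_{0,t}-\rho_{1,t})|\ge\kappa>0$ for all $t$. Then $C^{ran}_{CSI}\ge1-h_2(\frac12-\frac\kappa4)$.*

*Proof.* Multiply $A$ by an independent uniform sign, and share an independent copy for each letter. The receiver measures $\{(\mathbb 1\pm A)/2\}$. To send $b=\pm1$, the transmitter picks the $x$ maximizing $b\operatorname{tr}A\rho_{x,t}$.

The maximum of two numbers is their mean plus half their distance, and here the mean has expectation zero. So the bits are flipped independently, each with probability at most $\frac12-\frac\kappa4$. A shared uniformly random binary codebook with minimum distance decoding achieves the stated rate. ∎

Suppose $\mathcal S$ is not relatively compact. Let $P_m$ project onto the first $m$ vectors of an orthonormal basis. If $\sup_{\rho\in\mathcal S}\operatorname{tr}\rho(\mathbb 1-P_m)$ tended to zero, the gentle measurement inequality
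$$\|\rho-P_m\rho P_m\|_1\le2\sqrt{\operatorname{tr}\rho(\mathbb 1-P_m)}$$
would make $\mathcal S$ totally bounded. Hence, for some $\kappa>0$, this supremum exceeds $2\kappa$ for every $m$.

We choose states $\varrho_j\in\mathcal S$ and mutually orthogonal projections $\Pi_j$ inductively. Take $m$ beyond all earlier projections, and so large that $\operatorname{tr}\varrho_i(\mathbb 1-P_m)\le\kappa$ for $i<j$. Then take $\varrho_j$ and $\Pi_j=P_{m'}-P_m$ with $\operatorname{tr}\varrho_j\Pi_j\ge2\kappa$.

Let the channel states be the injective maps $t:\{0,1\}\to\mathbb N$, with $\rho_{x,t}=\varrho_{t(x)}$. For $A=\sum_l\xi_l\Pi_l$ with independent uniform signs, and for $i<j$,
$$\mathbb E|\operatorname{tr}A(\varrho_j-\varrho_i)|\ge\operatorname{tr}\Pi_j(\varrho_j-\varrho_i)\ge\kappa .$$
So $C^{ran}_{CSI}>0$ by Lemma 3.6.

On the other hand, for any $A_1,\dots,A_m$, the bounded sequence of vectors $(\operatorname{tr}A_l\varrho_i)_{l\le m}$ has two terms arbitrarily close to each other. The channel is therefore degenerate, and (a) gives $C_{CSI}=0$. This proves (b).

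**We turn to (c).** The maximized conditional entropy is the rate familiar from finite semi-deterministic channels, cf. [18]. The new point is the role of $\pi$. Note that $\sup_\pi F(\pi,t)=F(\mathrm{id},t)$, since $\pi$ can be injective on $f_t(\mathcal X)$.

*Achievability.* Let $\pi$ be finite-valued or the identity, and let $0<R<\inf_tF(\pi,t)$. Given $t^n$, draw the $X_i$ independently from the maximizing distributions, and put $Y_i=\pi(f_{t_i}(X_i))$. Share a function $h:\pi(\mathcal Y)^n\to[\lceil2^{nR}\rceil]$ with independent uniform values.

Encode by the reversed experiment of Lemma 3.4, drawing $X^n$ from its conditional law given $Y^n$. Decode by $h(Y^n)$. The error and leakage vanish uniformly in $t^n$. If $\pi$ is finite-valued, this random code has finite size, and Lemma 3.5 applies. This gives both lower bounds in (3).

*A converse inequality.* For a given decoder, let $j^*(y^n)$ maximize $\langle y^n|D_j|y^n\rangle$. Every other message is decoded with probability at most $1/2$, so $\Pr\{j^*\ne W\}\le2P_e$.

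Suppose that at $t^n$ the value of $j^*$ is determined by $V^n$, where $V_i$ is a function of $X_i$. Then
$$\log J-L=H(W|E^n)\le H(W|V^n)+H(V^n|E^n).$$
Fano's inequality and strong subadditivity give
$$(1-2P_e)\log J\le L+1+\sum_iH(V_i|E_i).\tag{5}$$
Take $t^n=(t,\dots,t)$ and $V_i=f_t(X_i)$, and average over $\gamma$. This yields the upper bound on $C^{ran}_{CSI}$.

*The converse without common randomness.* Fix $\Phi>\sup_\pi\inf_tF(\pi,t)$. For an equivalence relation $\sim$ on $\mathcal X$, let $[X]$ denote the class of $X$. Let $\Theta_\sim$ consist of the states with $\max_PH([X]\,|E)\le\Phi$.

We claim that some $\sim$ has the following property: for every finite-valued $\pi$, there is a $t\in\Theta_\sim$ for which $\pi\circ f_t$ is constant on each class.

If not, pick a counterexample $\pi_\sim$ for each of the finitely many relations, and let $\pi$ be the tuple of all these maps. Choose $t$ with $F(\pi,t)\le\Phi$, and let $\sim$ have the level sets of $\pi\circ f_t$ as its classes. Then $t\in\Theta_\sim$, and $\pi_\sim\circ f_t$ is constant on each class. This is a contradiction.

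For the relation just found, $\Theta_\sim$ collapses $\sim$: let $\pi(y)$ record the numbers $\langle y|A_l|y\rangle$ to the required precision. Now take any code without common randomness. Apply Lemma 3.2, with $\eta=1/2$, to the projections onto the level sets of $j^*$. Their expectations on outputs are $0$ or $1$. We obtain a $t^n\in\Theta_\sim^n$ at which $j^*$ depends only on the classes $V_i=[X_i]$. The sum in (5) is at most $n\Phi$, which completes (3).

*All pairs occur.* Choose an integer $q\ge2$ with $\log q\ge\beta$. The input is $(u,v)\in[q]^2$, the states are the injections $t:[q]\to\mathbb N$, and $f_t(u,v)=(u,t(v))$. The channel is not symmetrizable, because $u$ arrives intact. The wiretapper sees $u$ and $v$ through independent erasure channels, with erasure probabilities $\alpha/\log q$ and $(\beta-\alpha)/\log q$.

Then $\max_PH(UV|E)=\beta$ and $\max_PH(U|E)=\alpha$. Thus $C^{ran}_{CSI}=\beta$, and the choice $\pi(u,y)=u$ gives $C_{CSI}\ge\alpha$. For any finite-valued $\pi$, infinitely many $y$ share the same vector $(\pi(u,y))_{u\in[q]}$. If $t$ takes its values among them, then $F(\pi,t)\le\alpha$. This proves (c).

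**Now we prove (d).** By (F1), there is a finite set $\mathcal Q$ of encoders, depending only on $a,n,J,\eta$, with the following property. Any encoder can be replaced by a member of $\mathcal Q$ at a cost of at most $\eta/4$ in $P_e+L$, whatever the channel, decoder and states.

For each $t^n$, round the leakages of the encoders in $\mathcal Q$ up to multiples of $\eta/4$. This gives a function $b_{t^n}$ on $\mathcal Q$. Since $0\le L\le\log J$, it belongs to a finite set $\mathcal B$ independent of the channel. For $b\in\mathcal B$ define
$$\psi_b(p)=\min_{Q\in\mathcal Q}\Big[1-\frac1J\sum_{j,x^n}Q(x^n|j)\,p_{j,x^n}+b(Q)\Big],\qquad p(\gamma,t^n)=\big(\operatorname{tr}D_j^\gamma\rho_{x^n,t^n}\big)_{j,x^n}.$$
The function $\psi_b$ is $1$-Lipschitz for the maximum norm, and hence for the Euclidean norm. For $b=b_{t^n}$, decoder $\gamma$ admits an encoder with $P_e+L\le\psi_b(p(\gamma,t^n))$. The mean of this bound over $\gamma$ is at most $\epsilon+\eta/2$.

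Draw $\gamma_1,\dots,\gamma_K$ independently, and put
$$Z_b=\sup_{t^n}\Big[\frac1K\sum_k\psi_b\big(p(\gamma_k,t^n)\big)-\mathbb E_\gamma\psi_b\big(p(\gamma,t^n)\big)\Big].$$
By separability in trace norm, the supremum can be restricted to a countable set. It suffices to find a sample with $Z_b\le\eta/2$ for all $b$.

We use Nayak's random access code argument [21], in the spirit of its application to learning in [1]. Fix $x^n$ and Hermitian contractions $A_1,\dots,A_K$. Let a state sequence be chosen as a function of uniform signs $\xi=(\xi_1,\dots,\xi_K)$, and let $B^n$ be the receiver's system. Since the signs are independent,
$$\sum_kI(\xi_k;B^n)\le I(\xi;B^n)\le n\chi^* .$$
By Pinsker's inequality, $\mathbb E\,\xi_k\operatorname{tr}A_k\rho_{x^n,t^n(\xi)}\le\sqrt{2I(\xi_k;B^n)}$. The Cauchy–Schwarz inequality now yields
$$\mathbb E\sup_{t^n}\sum_k\xi_k\operatorname{tr}A_k\rho_{x^n,t^n}\le\sqrt{2Kn\chi^*}.\tag{6}$$

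Symmetrize, apply (F3), and use (6) for each of the $Ja^n$ coordinates. This gives
$$\mathbb EZ_b\le\frac{2\sqrt2}{K}\,Ja^n\sqrt{2Kn\chi^*}=4Ja^n\sqrt{n\chi^*/K}.$$
Changing one $\gamma_k$ changes $Z_b$ by at most $1/K$. By McDiarmid's inequality, $Z_b$ exceeds its mean by more than $\eta/4$ with probability at most $e^{-K\eta^2/8}$.

Take the least integer $K$ larger than both $256J^2a^{2n}n\chi^*/\eta^2$ and $8\eta^{-2}\ln|\mathcal B|$. A union bound over $\mathcal B$ gives the required sample and proves (d).

**It remains to prove (e).**

**Lemma 3.7** (cf. [16]). *Colour $[N]^n$ with $m$ colours. If $N>nm^{2^n}$, there are injections $t_i:\{0,1\}\to[N]$ such that all $2^n$ points $(t_1(v_1),\dots,t_n(v_n))$ have the same colour.*

*Proof.* Let $g$ be the indicator of a largest colour class. Choose all $t_i(0),t_i(1),y_i$ independently and uniformly, and put
$$p_i=\mathbb E\prod_{v^i\in\{0,1\}^i}g\big(t_1(v_1),\dots,t_i(v_i),y_{i+1},\dots,y_n\big).$$
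Then $p_0\ge1/m$. Conditioning on the variables outside coordinate $i$ and applying Cauchy–Schwarz gives $p_i\ge p_{i-1}^2$. So $p_n\ge m^{-2^n}>n/N$, whereas some $t_i$ fails to be injective with probability at most $n/N$. ∎

Given a random code of size $K$ for $\mathcal V_N$, colour $y^n\in[N]^n$ by the list of the values $j^*_\gamma(u^n,y^n)$ for all $\gamma$ and $u^n$. There are at most $J^{K2^n}$ colours, so the hypothesis of (e) implies that of Lemma 3.7. At the resulting $t^n$, each $j^*_\gamma$ depends only on $u^n$, which the wiretapper knows. The sum in (5) vanishes, and averaging over $\gamma$ gives (4).

For the converse direction let $J=\lceil2^{nR}\rceil$. Let $h$ assign independent uniform elements of $[J]$ to the receiver's output words. The receiver outputs the value of $h$. The transmitter picks uniformly among the inputs that produce her message, or among all inputs if there is none.

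Fix $t^n$. For a uniform input, let $Z$ be the total variation distance of the pair (value of $h$, $u^n$) from the uniform distribution. As in the proof of Lemma 3.4, $P_e\le Z$, and the joint state of the message and the wiretapper is within $2Z$ of an ideal one.

For each $u^n$ there are $2^n$ independent values of $h$, so $\mathbb EZ\le\frac12\sqrt{J2^{-n}}$. Together with (F1), this gives the random code.

Finally, $Z$ depends on $4^n$ independent values, each of which changes it by at most $4^{-n}$. McDiarmid's inequality gives
$$\Pr\Big\{Z>\mathbb EZ+\sqrt{n4^{-n}\log N}\Big\}\le e^{-2n\log N}<N^{-2n}.$$
There are fewer than $N^{2n}$ state sequences, so one $h$ avoids all these events. If $n\ge(\frac12+\eta)\log\log N$, then $\log N\le4^{n/(1+2\eta)}$. Hence $Z$ is exponentially small in $n$ for every $t^n$, and (F1) completes the proof of the theorem. ∎

**Example.** The failure in (b) occurs for on–off keying on one optical mode, when the jammer sets a gain and a displacement. Let $t=(\alpha_0,\alpha_1)\in\mathbb C^2$ with $|\alpha_0-\alpha_1|\ge1$. The receiver obtains the coherent state $|\alpha_x\rangle$, and the wiretapper's output is constant. The states include all pairs of distinct integers, so the channel is degenerate and $C_{CSI}=0$.

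Let $A$ be the Hermitian part of $e^{i\theta}\mathsf D(\zeta)$, where $\mathsf D$ is the displacement operator, $\theta$ is uniform, and $\zeta$ has density $e^{-|\zeta|^2}/\pi$. From $\langle\alpha|\mathsf D(\zeta)|\alpha\rangle=e^{-|\zeta|^2/2+2i\operatorname{Im}(\zeta\bar\alpha)}$ we get
$$\mathbb E\big(\operatorname{tr}A(\rho_{0,t}-\rho_{1,t})\big)^2=\tfrac12\big(1-e^{-|\alpha_0-\alpha_1|^2/2}\big).$$
The trace has modulus at most $2$, so Lemma 3.6 applies with $\kappa=(1-e^{-1/2})/4$. By (2), the capacity without common randomness exceeds one fixed positive constant under every finite amplitude bound. With no amplitude bound it is zero.

**Remark.** The need for many codes is caused by the CSI. Without CSI, one can move each encoder into the set $\mathcal Q$ from the proof of (d) and average the decoders that share an encoder. This leaves at most $|\mathcal Q|$ codes, whatever the channel.
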